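# Loss of Uniqueness in Weakly Constrained Variational Data Assimilation at the Predictability Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly constrained variational data assimilation is known to have a unique minimizer for almost every initial condition. For quadratic costs and $C^2$ models with nonsingular derivative, we investigate when the exceptional initial conditions appear and where they lie. If the model is surjective, uniqueness for all initial conditions, observations, and window lengths holds only if the observed part of the model is affine. The main result concerns models with a compact trapping region, as the model error variance $\varepsilon$ tends to zero. Near a Lyapunov regular point whose largest exponent $\chi_1$ is positive and is seen by the observations, there is a sharp transition at the window length $\log(1/\varepsilon)/(2\chi_1)$. On shorter windows the minimizer is unique. On longer windows of order $\log(1/\varepsilon)$, with probability tending to one under nondegenerate observational noise, some initial condition within distance $\varepsilon^{1/2-o(1)}$ has two global minimizers that separate by $\varepsilon^{o(1)}$. The dimension is arbitrary and zero exponents are allowed. For exact observations of a typical orbit of an observable diffeomorphism with positive entropy and nonzero exponents, the same conclusion holds for all longer windows.

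**Key words.** data assimilation, value function, nonuniqueness, Lyapunov exponents, fixed point theorems

**AMS subject classifications.** 37N35, 37D25, 49K40, 86A22

## 1. Introduction

Variational data assimilation estimates a trajectory of a dynamical model by minimizing a cost that penalizes both the misfit to observations and the violation of the model equations. The method is known as weakly constrained four-dimensional variational assimilation, or WC-4DVar. Long assimilation windows are attractive because they bring more observations to bear on each state [7, 10]. For a nonlinear model the cost is in general not convex, so it has to be asked whether it determines an estimate at all.

Let $E=\mathbb R^d$ with the Euclidean norm, let $f:E\to E$ be the model, and let $h:E\to\mathbb R^p$ be the observation function. Given observations $y_1,\dots,y_n$, put $g_k(x)=\frac12|h(x)-y_k|^2$.

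**Problem 1 (WC-4DVar).** *Given $\xi\in E$ and $\varepsilon>0$, minimize*
$$J(\xi,\mathbf u)=\sum_{k=1}^n g_k(x_k)+\frac1{2\varepsilon}\sum_{k=1}^n|u_k|^2 \tag{1}$$
*over $\mathbf u\in E^n$, where*
$$x_0=\xi,\qquad x_k=f(x_{k-1})+u_k\quad\text{for }k=1,\dots,n. \tag{2}$$

The $u_k$ are the *controls*, and $\mathbf x=(x_k)$ is the corresponding *path*. The parameter $\varepsilon$ is the ratio of the model error variance to the observation error variance. Constant positive definite weight matrices can be absorbed by linear changes of coordinates. Throughout, *minimizer* means global minimizer.

Bröcker [3] proved that minimizers exist, and that the minimizer is unique exactly where the value function $V(\xi)=\min_{\mathbf u}J(\xi,\mathbf u)$ is differentiable. Hence the set $\Sigma$ of initial conditions with several minimizers has Lebesgue measure zero; see [4] for continuous time. He argued that $\Sigma$ should nevertheless be expected to be nonempty in practice, with linear models as an exception, and gave an assimilation example in which a symmetry produces two minimizers. This leaves open whether linear models are the only exception, and whether $\Sigma$ comes anywhere near realistic initial conditions when there is no symmetry.

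Secondary *local* minima in chaotic models have been studied numerically and heuristically [8, 19, 26]. Rigorous work includes sufficient conditions for uniqueness and examples of additional critical points for parabolic equations [6], small noise asymptotics on a fixed window [18], and long window results under strong convexity [25]. Local minima need not produce ties between global ones, and we know of no earlier result that locates the onset of such ties. Nonsmooth value functions also arise from noise-perturbed dynamics in the theory of quasipotentials [9].

Our results are as follows; precise hypotheses are given in the respective sections. Section 2 shows that for surjective $f$, models whose observed part is affine are the only ones with $\Sigma$ empty for all observations and windows (Theorem 2.2).

Sections 3 and 4 contain the main result. Suppose that $f$ has a compact trapping region, and let $\xi_0$ be a Lyapunov regular point in its interior whose largest exponent $\chi_1$ is positive and is seen by $h$. The *predictability horizon*
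$$n_\varepsilon=\frac{\log(1/\varepsilon)}{2\chi_1} \tag{3}$$
is the time in which a model error of size $\sqrt\varepsilon$ grows to order one. Fix a small $\eta>0$ and let $\varepsilon\to0$.

- If $n\le(1-\eta)n_\varepsilon$ and the observations are at most of size $\log(1/\varepsilon)$, then $\Sigma$ misses a ball about $\xi_0$ whose radius is much larger than $\sqrt\varepsilon$ (Theorem 3.3).
- If $(1+\eta)n_\varepsilon\le n=O(n_\varepsilon)$ and the observations are noisy, then with probability tending to one, some initial condition within $\varepsilon^{1/2-\eta}$ of $\xi_0$ has two minimizers that are $\varepsilon^\eta$ apart (Theorem 4.2).

Under an observability condition, this applies to almost every point of any ergodic measure with a positive exponent. Thus the null set $\Sigma$ comes within roughly one standard deviation of the model error of typical states. The same argument determines, to leading order, the first window length at which uniqueness fails anywhere in the trapping region (Corollary 4.4).

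Section 5 removes the upper bound on $n$ for exact observations of diffeomorphisms with positive entropy and nonzero exponents. Section 6 gives examples. Section 7 treats background errors, including the strongly constrained problem.

The idea behind Theorem 4.2 is that optimal controls have size about $\sqrt\varepsilon$. Such controls cannot steer all points of a larger unstable disc away from the orbit of $\xi_0$ in a continuous fashion. This is a topological obstruction in the spirit of Ważewski [24]. On the other hand, a path that follows this orbit to the end cannot be optimal, because the gradient of the misfit along it grows exponentially, an effect familiar from adjoint sensitivity analysis [16].

## 2. Uniqueness for all observations

The following is assumed throughout.

**Hypothesis 1.** *The maps $f$ and $h$ are $C^2$, and $Df(x)$ is nonsingular for every $x\in E$.*

We use three facts from [3, Proposition 2.2, Theorem 3.3, and Proposition 3.5]: minimizers exist, the minimizer is unique wherever $V$ is differentiable, and $V$ is locally Lipschitz.

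Let $V'$ denote the value function for the shortened record $y_2,\dots,y_n$, with $V'=0$ if $n=1$.

**Lemma 2.1.** *Let $f$ be onto, and suppose that for the record $y_1,\dots,y_n$ every $\xi\in E$ has a unique minimizer. Then*
$$\varphi(x)=\tfrac12|x|^2+\varepsilon g_1(x)+\varepsilon V'(x)$$
*is convex, and for the record $y_2,\dots,y_n$ every initial condition has a unique minimizer as well.*

*Proof.* The minimum points of $x\mapsto\varphi(x)-f(\xi)\cdot x$ are exactly the states $x_1$ of the minimizers starting at $\xi$. Since $f$ is onto, $\varphi(x)-a\cdot x$ has a unique minimum point for every $a\in E$.

Convexity follows by a classical argument. The function $\varphi$ is continuous and superlinear, so its convex envelope $\varphi^{**}$ satisfies $\varphi^{**}(x)=\sum_jp_j\varphi(x^j)$ for some convex combination $x=\sum_jp_jx^j$ with all $p_j>0$ [11, Chap. X]. If $a$ is a subgradient of $\varphi^{**}$ at $x$, each $x^j$ minimizes $z\mapsto\varphi(z)-a\cdot z$. Hence all $x^j$ equal $x$, and $\varphi=\varphi^{**}$.

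At any point, $V'$ is touched from above by a $C^1$ function, obtained by freezing the optimal controls. The same is then true of $\varphi$, which is also touched from below by an affine function. So $\varphi$ and $V'$ are differentiable everywhere, which gives uniqueness. ∎

**Theorem 2.2.** *Let $f$ be onto, and fix $n$ and $\varepsilon>0$. Problem 1 has a unique minimizer for every $\xi\in E$ and all $y_1,\dots,y_n\in\mathbb R^p$ if and only if $h,\ h\circ f,\dots,h\circ f^{n-1}$ are affine.*

*For $n>d$ this holds if and only if there are a linear map $\Pi$ and affine maps $\bar f,\bar h$ with $\Pi\circ f=\bar f\circ\Pi$ and $h=\bar h\circ\Pi$.*

*Proof.* Write $h_i=h\circ f^i$. Suppose that $h_0,\dots,h_{j-1}$ are affine, with linear parts $C_0,\dots,C_{j-1}$. For $1\le i\le k\le j$, equation (2) gives $h_{k-i}(x_i)=h_{k-i+1}(x_{i-1})+C_{k-i}u_i$. Summing over $i$,
$$h(x_k)=h_k(\xi)+\sum_{i=1}^kC_{k-i}u_i\qquad(k\le j). \tag{4}$$
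If $j=n$, then $J$ is a strictly convex quadratic function of $\mathbf u$. This proves sufficiency.

Conversely, assume uniqueness. By Lemma 2.1 it also holds on every shorter window. For the window of length one, $\frac12|x|^2+\frac\varepsilon2|h(x)|^2-\varepsilon y_1\cdot h(x)$ is convex for every $y_1$. Replace $y_1$ by $ty_1$, divide by $|t|$, and let $t\to\pm\infty$. It follows that $y_1\cdot h$ is both convex and concave, so $h$ is affine.

Now let $1\le j<n$, assume that $h_0,\dots,h_{j-1}$ are affine, and take the window of length $j+1$. Let $T$ be the matrix by which $\mathbf u$ enters (4). Minimizing over the controls gives
$$V'(x)=\tfrac12\,(H(x)-\mathbf y')^{T}(I+\varepsilon TT^{T})^{-1}(H(x)-\mathbf y'),$$
where $H=(h_1,\dots,h_j)$ and $\mathbf y'=(y_2,\dots,y_{j+1})$. The function $\varphi$ is convex for every $\mathbf y'$, and the same scaling shows that $H$ is affine. This completes the induction.

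For the last assertion, suppose that $h_0,\dots,h_d$ are affine. For some $j\le d$, the rows of $C_j$ lie in the span of the rows of $C_0,\dots,C_{j-1}$. Put $\Pi x=(C_0x,\dots,C_{j-1}x)$. Since $C_if(x)-C_{i+1}x$ is constant for $i<j$, both $\Pi f(x)$ and $h(x)$ are affine functions of $\Pi x$. The converse follows from $h_i=\bar h\circ\bar f^{\,i}\circ\Pi$. ∎

The observations and initial conditions that produce nonuniqueness in this proof may be very large. The rest of the paper concerns typical ones.

## 3. Uniqueness on short windows

**Hypothesis 2.** *There is a compact set $K\subset E$ with $f(K)\subset\operatorname{int}K$.*

This is assumed from now on. Fix $\xi_0\in\operatorname{int}K$ and write $w_k=f^k(\xi_0)$ and $M_k=Df^k(\xi_0)$.

**Definition 3.1.** The point $\xi_0$ is *regular* if there are numbers $\chi_1\ge\dots\ge\chi_d$ and a basis $e_1,\dots,e_d$ of $E$, with dual basis $e^1,\dots,e^d$, such that for every $i$,
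$$\frac1k\log|M_ke_i|\to\chi_i,\qquad \frac1k\log|M_k^{-T}e^i|\to-\chi_i.$$

This is forward Lyapunov regularity. By the multiplicative ergodic theorem, almost every point of any invariant probability measure on $K$ is regular [1]. In this section and the next, $\xi_0$ is regular with $\chi_1>0$.

Put $\ell=\log(1/\varepsilon)$. We fix $A>0$ and $\eta\in(0,\frac12)$, consider only times up to $A\ell$, and take $\varepsilon$ sufficiently small. The notation $X\lesssim Y$ means that $X\le\Gamma(\varepsilon)Y$, where $\log\Gamma(\varepsilon)=o(\ell)$ and the function $\Gamma$ depends only on $f,h,K,\xi_0,A,\eta$. Constants and powers of $\ell$ are absorbed by $\lesssim$, while any positive power of $\varepsilon$ outweighs $\Gamma$. The letters $C$ and $c$ denote positive constants independent of $\varepsilon$ and $n$.

Suppose that $n\le A\ell$ and
$$|y_k|\le\ell\qquad\text{for }k\le n. \tag{5}$$
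For $\xi\in K$ we have $J(\xi,0)\le C\ell^3$. Every minimizer therefore satisfies
$$\Big(\sum_k|u_k|^2\Big)^{1/2}\le\delta:=\varepsilon^{1/2}\ell^2. \tag{6}$$
Paths that start in $K$ and satisfy (6) remain in $K$. The bound (6) is what fails for an unstable linear model.

To a vector $z_k$ attached to time $k$ we assign the coordinates
$$z_k^i=e^{\chi_ik}\,e^i\cdot M_k^{-1}z_k,\qquad\text{so that}\qquad z_k=\sum_iz_k^i\,e^{-\chi_ik}M_ke_i.$$
By regularity, $|z_k|\lesssim\max_i|z_k^i|\lesssim|z_k|$. These coordinates diagonalize the linearized model:
$$z_k=Df(w_{k-1})z_{k-1}+c_k\quad\Longleftrightarrow\quad z_k^i=e^{\chi_i}z_{k-1}^i+c_k^i\ \text{ for all }i. \tag{7}$$

**Lemma 3.2.** *Let $\rho$ be a fixed positive power of $\varepsilon$, and let $0\le a\le b\le A\ell$. Suppose that (7) holds for $a<k\le b$ with $|c_k|\le\sigma_k+C\rho|z_{k-1}|$. Let $I\subset\{1,\dots,d\}$, and let $\omega_k>0$ be weights with $\omega_k/\omega_{k-1}\ge c$ and*
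$$e^{\chi_i}\le\frac{\omega_k}{\omega_{k-1}}\ \ (i\in I),\qquad \frac{\omega_k}{\omega_{k-1}}\le e^{\chi_i}\ \ (i\notin I).$$
*Then*
$$\max_{a\le k\le b}\frac{|z_k|}{\omega_k}\lesssim\max_{i\in I}\frac{|z_a^i|}{\omega_a}+\max_{i\notin I}\frac{|z_b^i|}{\omega_b}+\max_{a<k\le b}\frac{\sigma_k}{\omega_k}.$$

*Proof.* Solve (7) forward from $a$ if $i\in I$, and backward from $b$ otherwise. By the conditions on the weights, $|z_k^i|/\omega_k$ is at most the corresponding boundary term plus $\sum_j|c_j^i|/\omega_j$. If $X$ and $Y$ denote the left and right sides of the assertion, this gives $X\lesssim Y+\rho X$. The last term can be absorbed. ∎

For a path $\mathbf x$, the deviation $z_k=x_k-w_k$ satisfies (7) with $c_k=u_k+N_k(z_{k-1})$, where
$$N_k(z)=f(w_{k-1}+z)-w_k-Df(w_{k-1})z.$$
We have $N_k(0)=0$, and $N_k$ has Lipschitz constant $C\rho$ on the ball of radius $\rho$. So Lemma 3.2 applies to deviations, and to differences of two deviations, for as long as they stay in that ball.

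**Theorem 3.3.** *Let $\xi_0\in\operatorname{int}K$ be regular with $\chi_1>0$, let $\eta\in(0,\frac12)$, and let $\varepsilon$ be sufficiently small. If $n\le(1-\eta)n_\varepsilon$ and the observations satisfy (5), then every $\xi$ with $|\xi-\xi_0|\le\varepsilon^{1/2-\eta/4}$ has a unique minimizer.*

*Proof.* We show that $J(\xi,\cdot)$ is strictly convex on the ball (6). Take $\mathbf u$ in this ball and put $\rho=\varepsilon^{\eta/8}$. If $|z_j|\le\rho$ for $j<k$, then Lemma 3.2, with $I=\{1,\dots,d\}$ and $\omega_j=e^{\chi_1j}$, gives
$$|z_k|\lesssim\varepsilon^{1/2-\eta/4}e^{\chi_1n}\le\varepsilon^{\eta/4}.$$
By induction, the path stays within $\rho$ of $\mathbf w$.

Let dots denote derivatives along a line through $\mathbf u$ with unit direction $\dot{\mathbf u}$. Then $\dot x_0=\ddot x_0=0$ and
$$\dot x_k=Df(x_{k-1})\dot x_{k-1}+\dot u_k,\qquad \ddot x_k=Df(x_{k-1})\ddot x_{k-1}+D^2f(x_{k-1})(\dot x_{k-1},\dot x_{k-1}). \tag{8}$$
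Lemma 3.2, with weights $e^{\chi_1k}$ and then $e^{2\chi_1k}$, yields $|\dot x_k|\lesssim e^{\chi_1k}$ and $|\ddot x_k|\lesssim e^{2\chi_1k}$. The second derivative of $\sum_kg_k(x_k)$ therefore has absolute value $\lesssim e^{2\chi_1n}\le\varepsilon^{-1+\eta}$. The second derivative of the control cost is $\varepsilon^{-1}$, which is larger. ∎

## 4. Nonuniqueness beyond the horizon

The instability has to be visible in the observations.

**Definition 4.1.** A regular point $\xi_0$ is *observed* if
$$\frac1n\log\max_{1\le k\le n}|Dh(w_k)M_ke_1|\to\chi_1 .$$
The model is *observable at $x$* if, for some $q$, the delay map $(h,h\circ f,\dots,h\circ f^{q-1})$ has injective derivative at $x$.

If $\mu$ is an ergodic measure on $K$ and the model is observable at a single point of its support, then $\mu$-almost every point is observed. Indeed, almost every orbit visits a small neighborhood of that point at times $k_j$ with $k_{j+1}/k_j\to1$. At each such time $k$,
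$$\max_{0\le i<q}|Dh(w_{k+i})M_{k+i}e_1|\ge c|M_ke_1|.$$

We consider two kinds of observations. They are *exact* if $y_k=h(w_k)$ for all $k$. They are *noisy* if they satisfy the following.

**Hypothesis 3.** *The $y_k$ are independent random vectors. For some $C$, all $k$, and all unit vectors $e\in\mathbb R^p$, we have $\mathbb E|y_k|^2\le C$, and $e\cdot y_k$ has a density bounded by $C$.*

Any bounded signal plus independent, identically distributed, nondegenerate Gaussian errors is noisy in this sense. The signal need not be related to $\xi_0$, or even to the model.

**Theorem 4.2.** *Let $\xi_0\in\operatorname{int}K$ be regular and observed, with $\chi_1>0$. Let $A>0$ and $\eta\in(0,\frac12)$, and let $\varepsilon$ be sufficiently small. The following holds for exact observations, and with probability at least $1-C/\ell$ for noisy observations.*

*For every $n$ with $(1+\eta)n_\varepsilon\le n\le A\ell$, there is an initial condition $\xi$ with two minimizers $\mathbf x,\mathbf x'$ such that*
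$$|\xi-\xi_0|\le\varepsilon^{1/2-\eta},\qquad\max_{k\le n}|x_k-x_k'|\ge\varepsilon^\eta. \tag{9}$$

For the proof, put
$$\rho=\varepsilon^{\eta/4},\qquad r=\varepsilon^{1/2-\eta/4},\qquad v_k=e^{-\chi_1n}M_ke_1. \tag{10}$$
Then $\delta\le r\le\rho^2$ and $|v_k|\lesssim e^{-\chi_1(n-k)}$. The topological part of the argument is the next proposition. It uses only that the minimizers satisfy (6) and form a closed graph over the initial conditions.

**Proposition 4.3.** *Assume (5), $n_\varepsilon\le n\le A\ell$, and $|t|\le\rho^{3/2}$. Then there are a point $\xi$ with $|\xi-\xi_0|\le Cr$, finitely many minimizers starting at $\xi$, and a convex combination $\bar{\mathbf x}$ of their paths, with the following property. If $m\le n$ is the last time up to which all these paths stay within $\rho$ of $\mathbf w$, then*
$$|\bar x_k-w_k-tv_k|\lesssim\rho^2\qquad\text{for }0\le k\le m. \tag{11}$$

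*Proof.* Let $U=\{i:\chi_i>0\}$. For $s\in[-r,r]^U$ put $\xi(s)=\xi_0+\sum_{i\in U}s_ie_i$, which lies in $K$. Given a minimizer $\mathbf x$ starting at $\xi(s)$, let $z_k=x_k-w_k$, and let $\hat z_k$ be the point nearest to $z_k$ in the closed ball of radius $\rho$ about zero. Define
$$c_k=u_k+N_k(\hat z_{k-1}),\qquad S_i(\mathbf x)=tv_0^i-\sum_{k=1}^ne^{-\chi_ik}c_k^i\quad(i\in U).$$
Note that
$$|c_k|\le\delta+C\rho\min\{\rho,|z_{k-1}|\}\le C\rho^2. \tag{12}$$
Let $\Theta_i(\mathbf x)$ be the point of $[-r,r]$ nearest to $S_i(\mathbf x)$.

The vector $\Theta(\mathbf x)$ depends continuously on the path. By (6) and the continuity of $J$, the map
$$s\longmapsto\operatorname{conv}\{\Theta(\mathbf x):\mathbf x\text{ is a minimizer starting at }\xi(s)\}$$
has closed graph and nonempty compact convex values in $[-r,r]^U$. By Kakutani's theorem [12] it has a fixed point $s$. Thus $s$ is a convex combination of the vectors $\Theta(\mathbf x)$ for finitely many minimizers starting at $\xi=\xi(s)$. We use the same weights to define $\bar{\mathbf x}$. Since $Cr<\rho$, the time $m\ge0$ is well defined.

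Let $\mathbf x$ be one of these minimizers. Up to time $m$ we have $\hat z_k=z_k$, so (7) holds with the $c_k$ just defined. If $i\notin U$, then $z_0^i=0$, $v_k^i=0$, and $\chi_i\le0$, so (12) gives $|z_k^i|\lesssim\rho^2$ for $k\le m$. If $i\in U$, then $z_0^i=s_i$ and $v_k^i=e^{\chi_ik}v_0^i$, so
$$z_k^i-tv_k^i=e^{\chi_ik}\big(s_i-S_i(\mathbf x)\big)-\sum_{j=k+1}^ne^{-\chi_i(j-k)}c_j^i\qquad(k\le m).$$
The last sum has absolute value $\lesssim\rho^2$. The weighted average of $s_i-S_i$ equals that of $\Theta_i-S_i$. Hence (11) follows once we show that
$$|\Theta_i(\mathbf x)-S_i(\mathbf x)|\lesssim\rho^2e^{-\chi_im}. \tag{13}$$

Apply Lemma 3.2 on $[0,m]$ with $\omega_k=e^{\chi_ik}$ and $I=\{j:\chi_j\le\chi_i\}$. This gives
$$e^{-\chi_ik}|z_k|\lesssim r+\rho e^{-\chi_im}\qquad(k\le m).$$
In the sum defining $S_i$, combine this with the first bound in (12) for $k\le m+1$, and use the second bound for the remaining terms. As $|tv_0^i|\le e^{-\chi_1n}\le\delta$, we obtain
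$$|S_i(\mathbf x)|\lesssim\delta+\rho r+\rho^2e^{-\chi_im}.$$
The first two terms are smaller than $r$ by a positive power of $\varepsilon$. Since $|\Theta_i-S_i|=\max\{|S_i|-r,0\}$, this proves (13). ∎

*Proof of Theorem 4.2.* Exact observations satisfy (5). For noisy observations we work on the event that, for all $n\le A\ell$, (5) holds and
$$\Big|\sum_{k=1}^n(h(w_k)-y_k)\cdot Dh(w_k)M_ke_1\Big|\ge\ell^{-2}\max_{1\le k\le n}|Dh(w_k)M_ke_1|. \tag{14}$$
By Chebyshev's inequality, (5) fails with probability at most $C/\ell$. For fixed $n$, condition on all observations except the one at a time attaining the maximum in (14). Hypothesis 3 shows that (14) fails with probability at most $C\ell^{-2}$. The event therefore has probability at least $1-C/\ell$.

Apply Proposition 4.3, with $t=0$ for noisy observations and $t=\rho^{3/2}$ for exact ones.

Suppose first that $m<n$. One of the minimizers has $|x_{m+1}-w_{m+1}|>\rho$. By (2) and (6), it has $|x_m-w_m|\ge c\rho$. But (11) gives $|\bar x_m-w_m|\lesssim\rho^{3/2}$. So two of the minimizers differ at time $m$ by at least $c\rho/2$, which proves (9).

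It remains to exclude $m=n$. In that case, let $\mathbf x$ be any of the minimizers, and define $\tilde v_1=v_1$ and $\tilde v_k=Df(x_{k-1})\tilde v_{k-1}$. Lemma 3.2, with $I=\{1,\dots,d\}$ and $\omega_k=e^{-\chi_1(n-k)}$, gives first $|\tilde v_k|\lesssim\omega_k$ and then $|\tilde v_k-v_k|\lesssim\rho\,\omega_k$. The derivative of $J$ with respect to $u_1$ in the direction $v_1$ vanishes. Hence
$$\Big|\sum_{k=1}^n\nabla g_k(x_k)\cdot\tilde v_k\Big|=\frac{|u_1\cdot v_1|}{\varepsilon}\lesssim\varepsilon^{-1/2}e^{-\chi_1n}\le\varepsilon^{\eta/2}=\rho^2. \tag{15}$$
This is where $n\ge(1+\eta)n_\varepsilon$ is used. Also, because $\xi_0$ is observed,
$$1\lesssim\max_{1\le k\le n}|Dh(w_k)v_k|. \tag{16}$$

For noisy observations, replace $x_k$ by $w_k$ and $\tilde v_k$ by $v_k$ in (15). This gives $|\sum_k\nabla g_k(w_k)\cdot v_k|\lesssim\rho$, which contradicts (14) and (16).

For exact observations, $\nabla g_k(x_k)=Dh(w_k)^TDh(w_k)(x_k-w_k)+O(\rho^2)$. So (15) gives
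$$\Big|\sum_{k=1}^nDh(w_k)(x_k-w_k)\cdot Dh(w_k)v_k\Big|\lesssim\rho^2.$$
The sum is affine in $\mathbf x$, so the same bound holds for $\bar{\mathbf x}$. By (11), $t\sum_k|Dh(w_k)v_k|^2\lesssim\rho^2$. With (16) we get $\rho^{3/2}\lesssim\rho^2$, again a contradiction. ∎

Theorems 3.3 and 4.2 describe the transition near one point. Over the whole trapping region, it is governed by
$$\chi_{\max}=\lim_{k\to\infty}\frac1k\log\max_{x\in K}\|Df^k(x)\|.$$

**Corollary 4.4.** *Suppose that $\chi_{\max}>0$, that the model is observable at every point of $\bigcap_kf^k(K)$, and that the observations are noisy. Put $n^*=\ell/(2\chi_{\max})$, and fix $A>0$ and $\eta\in(0,\frac12)$. With probability tending to one as $\varepsilon\to0$:*

*(i) for every $n\le(1-\eta)n^*$, every $\xi\in K$ has a unique minimizer;*

*(ii) for every $n$ with $(1+\eta)n^*\le n\le A\ell$, some $\xi\in K$ has several minimizers.*

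*If $f$ is onto, then moreover $\mathbb P(\Sigma\neq\emptyset)\to1$ uniformly in $n\ge(1+\eta)n^*$.*

*Proof.* Choose $\chi>\chi_{\max}$ with $(1-\eta)\chi<\chi_{\max}$, and then $L$ with $\max_K\|Df^L\|<e^{\chi L}$. By uniform continuity, the same bound holds for products of $L$ successive Jacobians along any path in $K$ satisfying (6). Products of $k$ successive Jacobians are thus bounded by $Ce^{\chi k}$. By (8), on the event (5) the second derivative of the misfit has absolute value $\lesssim e^{2\chi n}$. This is smaller than $\varepsilon^{-1}$ by a power of $\varepsilon$, which proves (i).

The number $\chi_{\max}$ is the supremum of the largest exponents of the ergodic measures on $K$ [22]. These measures are supported in $\bigcap_kf^k(K)\subset\operatorname{int}K$. Choose one whose largest exponent exceeds $\chi_{\max}/(1+\eta)$. Theorem 4.2, applied at a typical point with a smaller $\eta$, gives (ii).

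For the final assertion, apply (ii) to the last $\lceil(1+\eta)n^*\rceil$ observations. The probability bound does not depend on their position in the record. By Lemma 2.1, nonuniqueness persists when the earlier observations are restored. ∎

Theorem 4.2 can also be compared directly with the fact that $\Sigma$ has volume zero. Regularity and the exponents of a sequence of invertible matrices are preserved under exponentially decaying perturbations [21, Theorem 4.1]. So let $\mu$ be ergodic with $\chi_1>0$, and let the model be observable at a point of its support. Then every point of $\operatorname{int}K$ on the stable manifold of a $\mu$-typical point is regular and observed. For an SRB measure of a diffeomorphism without zero exponents, these points fill a set of positive volume [20]. By Fubini's theorem, for noisy observations and windows as in Theorem 4.2, the expected fraction of this set within $\varepsilon^{1/2-\eta}$ of $\Sigma$ tends to one.

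## 5. Windows of arbitrary length

The bound (6) is not available on very long windows. We replace it by homoclinic excursions, which offer the path a way to leave the true orbit and return at bounded cost. Lalley [15] used such excursions, in a different way, to obstruct noise removal.

**Theorem 5.1.** *Let $f$ be a diffeomorphism, and let $\mu$ be an ergodic measure on $K$ with positive entropy and no zero Lyapunov exponent. Suppose that the model is observable at every point of the support of $\mu$. For $\mu$-almost every $\xi_0$ and every $\eta\in(0,\frac12)$, there is $\varepsilon_0>0$ with the following property.*

*If $\varepsilon<\varepsilon_0$ and the observations are exact, then for every $n\ge(1+\eta)n_\varepsilon$ there is an initial condition $\xi$ with two minimizers satisfying (9). No such $\xi$ lies within $\varepsilon^{1/2+2\eta}$ of $\xi_0$.*

The last sentence shows that the exponent $\frac12$ in (9) cannot be increased.

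We use the following facts of Pesin theory [1, 13, 14, 21]. They involve $f$ only near the compact support of $\mu$.

(a) We have $\chi_1>0$. Almost every $w$ has a local unstable manifold of class $C^{1,1/2}$, tangent to the sum of the Oseledets spaces with positive exponents. For each $\kappa>0$ there is $\beta>0$ such that this manifold contains every $z$ with $|f^{-j}z-f^{-j}w|\le\beta e^{-\kappa j}$ for all $j\ge0$.

(b) There is a compact set $\Lambda$ of positive measure such that for every $\tau>0$ there is $\beta>0$ with the following shadowing property. Suppose that $w,w',f^Nw,f^Nw'\in\Lambda$, $|w-w'|<\beta$, and $|f^Nw-f^Nw'|<\beta$. Then some $z$ satisfies $|f^kz-f^kw'|<\tau$ for $0\le k\le N$, and $|f^kz-f^kw|\to0$ exponentially as $k\to\pm\infty$.

**Lemma 5.2.** *For $\mu$-almost every $\xi_0$ and all $0<\alpha<\alpha'$, there is $C_0$ such that for all small $\varepsilon$ the local unstable manifold of $\xi_0$ contains a point $\xi_1$ with*
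$$\varepsilon^{\alpha'}\le|\xi_1-\xi_0|\le\varepsilon^\alpha,\qquad\sum_{k\ge0}|f^k\xi_1-f^k\xi_0|^2\le C_0.$$

*Proof.* Call $z\ne w$ a *partner* of $w$ if $|f^kz-f^kw|\to0$ exponentially in both time directions. We first show that almost every point has a partner.

Let $B_N(w)$ be the set of $w'$ with $|f^kw'-f^kw|\le2\tau$ for $0\le k\le N$. The function $\mu(B_\infty(w))$ does not decrease along orbits, so it is almost everywhere constant. By the Brin–Katok entropy formula [2], the constant is zero for small $\tau$. Fix such a $\tau$, take $\beta$ from (b), and choose $Q\subset\Lambda$ of positive measure and diameter less than $\beta$.

By ergodicity, $\mu(Q\cap f^{-N}Q)\ge\mu(Q)^2/2$ for infinitely many $N$. For a large such $N$, a positive measure set of $w\in Q\cap f^{-N}Q$ has $\mu(B_N(w))<\mu(Q)^2/2$. For each of them there is $w'\in Q\cap f^{-N}Q$ outside $B_N(w)$, and (b) provides a partner of $w$. Having a partner is an invariant property, so it holds almost everywhere. (The sets involved are analytic, hence measurable.)

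For a partner $z$, the differences $f^{-j}z-f^{-j}w$ solve a linear recursion whose matrices approach $Df^{-1}(f^{-j}w)$ exponentially fast. By [21, Theorem 4.1], the limit of $-j^{-1}\log|f^{-j}z-f^{-j}w|$ exists and is one of the positive exponents. By ergodicity, one such value $\kappa$ is attained by some partner of almost every $w$.

For each rational $\zeta\in(0,\kappa)$, choose $C_0$ so that a set $Z$ of positive measure consists of points $w$ having a partner $z$ with
$$\sum_{k\in\mathbb Z}|f^kz-f^kw|^2\le C_0,\qquad C_0^{-1}e^{-(\kappa+\zeta)j}\le|f^{-j}z-f^{-j}w|\le C_0e^{-(\kappa-\zeta)j}\quad(j\ge0).$$
Almost every $\xi_0$ visits $Z$ at times whose successive ratios tend to one. So there is a visit at a time $j=(1+o(1))(\alpha+\alpha')\ell/(2\kappa)$. Let $z$ be the partner of $f^j\xi_0$, and put $\xi_1=f^{-j}z$. If $\zeta$ is small enough, the asserted inequalities hold. By (a), $\xi_1$ lies on the local unstable manifold for small $\varepsilon$. ∎

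*Proof of Theorem 5.1.* Choose the basis $e_i$ adapted to the Oseledets splitting at $\xi_0$. Let $\rho$ and $r$ be as in (10), and put
$$\chi=\min_i|\chi_i|,\qquad m=\lceil2\ell/\chi\rceil,\qquad\text{so that}\quad e^{-\chi m}\le\varepsilon^2.$$
Take $A$ with $3m\le A\ell$. Theorem 4.2 gives (9) for $n\le3m$, so let $n>3m$. We use Lemma 3.2 only within $[0,3m]$, and always with $I=\{i:\chi_i<0\}$. None of the estimates below depends on $n$.

By compactness, a single delay map, of length $q$ say, has injective derivative throughout the support of $\mu$. Hence there is $\rho_0>0$ such that, for any path with controls at most $\rho_0$ and any $1\le k\le n-q$,
$$|z_k|\le\rho_0\quad\Longrightarrow\quad|z_k|\le C\Big(\sum_jg_j(x_j)\Big)^{1/2}+C\max_j|u_j|. \tag{17}$$
The last $q$ deviations are controlled by $z_{n-q}$ and the controls through (2).

Take $\xi_1$ from Lemma 5.2 with $\varepsilon^{1/2-\eta/8}\le|\xi_1-\xi_0|\le r$, and let $\xi$ lie on the segment from $\xi_0$ to $\xi_1$. The path $\xi,w_1,\dots,w_n$ costs at most $Cr^2/\varepsilon$, so the controls of every minimizer are at most $Cr$. Call a minimizer *near* if $\max_k|z_k|\le\rho/2$, and *far* if $\max_k|z_k|\ge\rho$.

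*Every minimizer is near or far.* Let $\mathbf x$ be a minimizer with $\max_k|z_k|\le\rho$. Put $u_k'=u_k$ for $k\le m$ and $u_k'=0$ for $m<k\le3m$. Consider the problem
$$z_k'=Df(w_{k-1})z_{k-1}'+N_k(z_{k-1}')+u_k',\qquad z_0'^{\,i}=z_0^i\ \ (i\in I),\qquad z_{3m}'^{\,i}=0\ \ (i\notin I).$$
By (7), its linear part has a solution operator of norm $\lesssim1$ in the maximum norm. The contraction principle gives a solution in the ball of radius $\rho$. We apply Lemma 3.2 three times:

- to $\mathbf z'$ on $[0,3m]$ with $\omega_k=1$, obtaining $|z_k'|\lesssim r$;
- to $\mathbf z'$ on $[m,3m]$ with $\omega_k=e^{\chi|k-2m|}$, obtaining $|z_{2m}'|\lesssim\varepsilon^2$;
- to $\mathbf z-\mathbf z'$ on $[0,m]$ with $\omega_k=e^{\chi k}$, obtaining $|z_1-z_1'|\lesssim\varepsilon^2$.

Compare $\mathbf x$ with the path that starts at $\xi$, equals $w_k+z_k'$ for $1\le k\le2m$, and equals $w_k$ afterwards. The first control of this path differs from $u_1$ by $\lesssim\varepsilon^2$. The next ones are $u_2,\dots,u_m$. All others vanish, except for one of size $\lesssim\varepsilon^2$. Its control cost thus exceeds that of $\mathbf x$ by $\lesssim\varepsilon\le r^2$, and its misfit is $\lesssim r^2$. By minimality, $\sum_kg_k(x_k)\lesssim r^2$. Now (17) gives $\max_k|z_k|\lesssim r$, so $\mathbf x$ is near.

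*No minimizer starting at $\xi_1$ is near.* By Lemma 5.2, $J(\xi_1,0)\le C$. Such a minimizer therefore has controls at most $C\varepsilon^{1/2}$. If it were near, Lemma 3.2 on $[0,m]$ with $\omega_k=e^{\chi k}$, together with (a), would give
$$|z_0|\lesssim\max_{i\in I}|z_0^i|+\varepsilon^2+\varepsilon^{1/2}\lesssim|z_0|^{3/2}+\varepsilon^{1/2}.$$
This is incompatible with $\varepsilon^{1/2-\eta/8}\le|z_0|\le r$.

The points of the segment that have a near minimizer form a closed set, as do those that have a far one. These sets cover the segment. The first contains $\xi_0$, where $\mathbf w$ has cost zero, and the second contains $\xi_1$. By connectedness they intersect, and (9) follows.

Finally, let $n\ge(1+\eta)n_\varepsilon$ be arbitrary and $|\xi-\xi_0|\le\varepsilon^{1/2+2\eta}$. The path $\xi,w_1,\dots,w_n$ shows that $V(\xi)\le C\varepsilon^{4\eta}$. For any minimizer, $|z_k|\le\rho_0$ then implies $|z_k|\le C\varepsilon^{2\eta}$ by (17), and hence $|z_{k+1}|\le\rho_0$. By induction, all minimizers stay within $C\varepsilon^{2\eta}$ of $\mathbf w$. No two of them are $\varepsilon^\eta$ apart. ∎

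We have not proved an analogue of Theorem 5.1 for noisy observations. For those, on windows much longer than $\log(1/\varepsilon)$, Corollary 4.4 shows under its hypotheses that $\Sigma$ is nonempty with high probability, but does not locate it.

## 6. Examples

**A planar map.** The model used in [3, section 4] is
$$f(x)=\big(x^{(2)}-3.5\,x^{(1)}e^{-(x^{(1)})^2},\ \ 0.3\,x^{(1)}\big).$$
There, nonuniqueness came from an even observation function. We take $h(x)=x^{(1)}$ and noisy observations instead, so that this symmetry of the cost is absent.

The map $f$ is a diffeomorphism. It is a bounded perturbation of a linear map with spectral radius $\sqrt{0.3}$, so a large ellipse $K$ satisfies Hypothesis 2. The delay map $(h,h\circ f)$ has Jacobian determinant one, so the model is observable everywhere.

Since $|1-2s^2|e^{-s^2}\le1$, the absolute values of the entries of $Df$ are bounded by the entries of
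$$\begin{pmatrix}3.5&1\\0.3&0\end{pmatrix}.$$
This matrix has spectral radius $\gamma=\frac12(3.5+\sqrt{13.45})\approx3.584$. The origin is a fixed point at which $Df$ has the eigenvalue $-\gamma$. Therefore $\chi_{\max}=\log\gamma$. By Corollary 4.4, the first window length at which uniqueness fails in $K$, divided by $\log(1/\varepsilon)$, converges in probability to
$$\frac1{2\log\gamma}\approx0.392.$$
If arbitrary observations and initial conditions are admitted, Theorem 2.2 shows that uniqueness already fails at $n=2$, for every $\varepsilon$.

**The Lorenz equations.** Let $f$ be the time-$\tau$ map of the Lorenz equations with the classical parameters, and let $h(x)=x^{(1)}$. A large ellipsoid satisfies Hypothesis 2. The attractor carries a mixing SRB measure with a positive exponent [17, 23], numerically about $0.9$ per unit time.

The gradients of $h$ and of its first two time derivatives are independent wherever $x^{(1)}\ne0$. So for small $\tau$ the model is observable at some point of the support, and Theorems 3.3 and 4.2 apply at almost every point. Near such a point, uniqueness is lost when the window spans about $\log(1/\varepsilon)/1.8$ time units. The zero exponent along the flow causes no difficulty there, but it excludes this example from Theorem 5.1.

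## 7. Discussion of 4DVar with background error

In practice the initial state is usually estimated too, with $\xi$ serving as a background state [5].

**Problem 2 (4DVar with background error).** *Given $\varepsilon_b>0$ and $\varepsilon_m\ge0$, minimize*
$$\sum_{k=1}^ng_k(x_k)+\frac{|u_0|^2}{2\varepsilon_b}+\frac1{2\varepsilon_m}\sum_{k=1}^n|u_k|^2,$$
*where $x_0=\xi+u_0$ and $x_k=f(x_{k-1})+u_k$. If $\varepsilon_m=0$, the last term is omitted and $u_1=\dots=u_n=0$.*

The case $\varepsilon_m=0$ is strongly constrained 4DVar. Theorems 3.3 and 4.2 and parts (i) and (ii) of Corollary 4.4 hold for Problem 2 with $\varepsilon=\max\{\varepsilon_b,\varepsilon_m\}$. The proofs change as follows.

The bound (6) holds with $u_0$ included among the controls. The control cost has Hessian at least $\varepsilon^{-1}$ times the identity, so the convexity arguments apply with $\dot x_0=\dot u_0$ in (8).

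In Proposition 4.3, put $c_0=u_0$ and start the sum defining $S_i$ at $k=0$. Then $z_0^i=s_i+c_0^i$ for $i\in U$, and $|z_0^i|\lesssim\delta$ for $i\notin U$. The remaining estimates are unchanged.

If $\varepsilon=\varepsilon_m$, equation (15) stands. If $\varepsilon=\varepsilon_b$, start the recursion for $\tilde v_k$ at $\tilde v_0=v_0$ and differentiate with respect to $u_0$. This replaces $u_1\cdot v_1$ by $u_0\cdot v_0$ in (15) and gives the same bound. The horizon is therefore set by the larger of the two variances.
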